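\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\Lipusc}{Lipusc}
\DeclareMathOperator{\extr}{extr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bd}{bd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\bs}{\overline{\sigma}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A short proof of the extreme point formula for the Lipschitz upper
semicontinuity modulus of fully perturbed linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite linear inequality systems in which every coefficient may
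vary. Camacho, C\'{a}novas, Gfrerer and Parra proved that, when the nominal
feasible set is bounded, the Lipschitz upper semicontinuity modulus of the
feasible set mapping is the largest calmness modulus at an extreme point. We
obtain this theorem by joining a solution of a perturbed system to a suitable
extreme point and estimating distances and residuals along that segment. The
argument needs neither Hoffman's lemma, nor local boundedness of the mapping,
nor the expression of the calmness modulus through active constraints. It
also gives a sharp estimate on an explicit neighborhood of the nominal data,
and it applies to semi-infinite systems.
\end{abstract}

\section{Introduction}

We deal with systems of linear inequalities in the variable $x\in\R^n$,
\begin{equation}
\{a_t'x\le b_t,\ t\in T:=\{1,\dots,m\}\},  \label{eq system}
\end{equation}
where the prime means transposition. Such a system is identified with its
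data $\sigma=(A,b)\in\R^{m\times n}\times\R^m$, the rows of $A$ being the
$a_t'$. Both $A$ and $b$ may change (\emph{full} perturbations), and the
\emph{feasible set mapping} is
\[
\F(\sigma):=\{x\in\R^n\mid Ax\le b\}.
\]
Throughout, $\bs=(\bar A,\bar b)$ is a fixed nominal parameter whose feasible
set $P:=\F(\bs)$ is nonempty.

The \emph{Lipschitz upper semicontinuity modulus} $\Lipusc\F(\bs)$, which
quantifies a property going back to Robinson \cite{Rob81}, is the rate at
which $\F(\sigma)$ can move out of $P$ as $\sigma$ leaves $\bs$. The
\emph{calmness modulus} $\clm\F(\bs,z)$ is the same rate observed only near
one point $z\in P$. Our purpose is to give a short proof of the main result
of Camacho, C\'{a}novas, Gfrerer and Parra \cite[Theorems 4 and 5]{CCGP25}:
if $P$ is bounded, then
\begin{equation}
\Lipusc\F(\bs)=\sup_{z\in P}\clm\F(\bs,z)=\max_{v\in\extr P}\clm\F(\bs,v),
\label{eq main}
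\end{equation}
where $\extr P$ is the set of extreme points of $P$. (The maximum in
\cite{CCGP25} runs over a set $\mathcal{E}(\bar A,\bar b)$, which equals
$\extr P$ for bounded $P$.)

Let us describe the antecedents. When only $b$ is perturbed, the graph of the
mapping is convex and the analogue of (\ref{eq main}) is due to Camacho,
C\'{a}novas and Parra \cite{CCP22}; see also Hu \cite{Hu07} for the reduction
of global error bounds of convex inequalities to extreme points. Under full
perturbations that convexity is lost, and \cite{CCGP25} treats the two
equalities in (\ref{eq main}) separately. The first one is derived from a
limit formula for the modulus together with Hoffman's lemma \cite{Hof52}. The
second one rests on the description of calmness moduli through active
constraints given by C\'{a}novas, L\'{o}pez, Parra and Toledo \cite{CLPT14},
which is used to compare these moduli on the relative interior and the
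relative boundary of each face of $P$. More recently, Camacho
\cite[Theorem 1]{Cam26} obtained the first equality for all outer
semicontinuous, locally compact mappings by extracting a convergent
subsequence. That theorem does not locate the supremum. Thus, the shortest
earlier route to (\ref{eq main}) known to us consists of checking that $\F$
is locally bounded, running the compactness argument of \cite{Cam26}, and
then going through the formula of \cite{CLPT14} and the analysis of faces of
\cite{CCGP25}.

Here both equalities come from one inequality: for every $\sigma$ and every
$x\in\F(\sigma)\setminus P$ there is $v\in\extr P$ such that
\begin{equation}
\frac{\dist(x,P)}{1+\dist(x,P)}\le\clm\F(\bs,v)\,\|\sigma-\bs\|.
\label{eq key}
\end{equation}
We prove it by letting $x$ slide along a segment towards $P$. This device is
taken from \cite[Lemma 2]{CCP22} and the proof of \cite[Theorem 4]{CCGP25},
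where the segment ends at a point of $P$ nearest to $x$. The observation
behind the present proof is that it may end at \emph{any} point of $P$ on the
corresponding supporting hyperplane, in particular at an extreme point whose
norm is at least that of the nearest point.

The paper is organized in three further sections. Section 2 contains the
definitions and one elementary lemma. Section 3 starts with the proof of
(\ref{eq main}). It then recovers, with complete proofs, the computable
formula and the unbounded case of \cite{CCGP25}, neither of which is needed
for (\ref{eq main}). Section 4 collects two examples and the extension to
infinitely many constraints.

\section{Preliminaries}

We write $\conv X$ and $\bd X$ for the convex hull and the boundary of
$X\subset\R^n$, and $\gph\F$ for the graph of $\F$. As in \cite{CCGP25},
$\R^n$ carries any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and
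associated distances $\dist$ and $\dist_*$, while
\[
\|\sigma\|:=\max_{t\in T}\max\{\|a_t\|_*,|b_t|\}.
\]
We agree that $0/0:=0$, $1/(+\infty):=0$ and
$\dist_*(0_n,\emptyset):=+\infty$.

Consider the inequality
\begin{equation}
\dist(x,P)\le\kappa\|\sigma-\bs\|.  \label{eq def}
\end{equation}
The modulus $\Lipusc\F(\bs)$ is the infimum of those $\kappa\ge0$ for which
(\ref{eq def}) holds whenever $x\in\F(\sigma)$ and $\sigma$ is close enough
to $\bs$. For $z\in P$, the modulus $\clm\F(\bs,z)$ is defined in the same
way, with $x$ also required to be close enough to $z$. Consequently,
\begin{equation}
\clm\F(\bs,z)=\limsup_{\substack{(\sigma,x)\to(\bs,z)\\(\sigma,x)\in\gph\F}}
\frac{\dist(x,P)}{\|\sigma-\bs\|}\le\Lipusc\F(\bs).  \label{eq trivial}
\end{equation}

Two textbook facts enter the proof of (\ref{eq main}). The first is
Minkowski's theorem: a compact convex subset of $\R^n$ is the convex hull of
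its extreme points, and these are finitely many for a polyhedron
\cite[Corollaries 18.5.1 and 19.1.1]{Roc70}. The second is separation: if
$C\subset\R^n$ is nonempty and convex and $\rho:=\dist(x,C)>0$, then there is
$u\in\R^n$ with
\begin{equation}
\|u\|_*=1\quad\text{and}\quad u'(x-y)\ge\rho\ \text{ for all }y\in C.
\label{eq sep}
\end{equation}
Indeed, one separates $C$ from the open ball of center $x$ and radius $\rho$
\cite[Theorem 11.3]{Roc70}.

The \emph{residual} of the nominal system is the continuous convex function
\[
r(x):=\max\Big\{0,\ \max_{t\in T}(\bar a_t'x-\bar b_t)\Big\},
\]
which vanishes exactly on $P$. The next lemma is known
\cite[Lemma 1 and Theorem 5]{CLPT14}, and its first part parallels the
backward error formula of Rigal and Gaches \cite{RG67}. We include its
verification.

\begin{lem}
\label{lem residual}
If $x\in\F(\sigma)$, then
\begin{equation}
r(x)\le\|\sigma-\bs\|\,(\|x\|+1).  \label{eq residual}
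\end{equation}
Moreover, for every $z\in P$,
\begin{equation}
\clm\F(\bs,z)=(\|z\|+1)\limsup_{x\to z}\frac{\dist(x,P)}{r(x)}.
\label{eq clm}
\end{equation}
\end{lem}

\begin{dem}
For $x\in\F(\sigma)$ we have
$\bar a_t'x-\bar b_t\le(\bar a_t-a_t)'x+(b_t-\bar b_t)$. This gives
(\ref{eq residual}) and, by (\ref{eq trivial}), `$\le$' in (\ref{eq clm}).
Conversely, given $x\in\R^n$, put $\varepsilon:=r(x)/(\|x\|+1)$ and take $w$
with $\|w\|_*=1$ and $w'x=\|x\|$. Then $x$ solves the system
$\{(\bar a_t-\varepsilon w)'y\le\bar b_t+\varepsilon,\ t\in T\}$, whose
distance to $\bs$ is $\varepsilon$. Since $\varepsilon\to0$ as $x\to z$,
these systems yield `$\ge$' in (\ref{eq clm}).
\end{dem}

\section{The Lipschitz upper semicontinuity modulus through extreme points}

We distinguish whether or not $P$ is bounded. The bounded case goes first,
since the other one will follow from it and from the computation of the
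calmness modulus.

\subsection{Bounded feasible set}

The following theorem is the announced result of \cite{CCGP25}, complemented
with an explicit estimate.

\begin{theo}
\label{theo main}
Assume that $P$ is bounded and let $K:=\max_{v\in\extr P}\clm\F(\bs,v)$. Then
\[
\Lipusc\F(\bs)=\sup_{z\in P}\clm\F(\bs,z)=K.
\]
In addition, if $\delta:=\|\sigma-\bs\|$ satisfies $K\delta<1$, then
\begin{equation}
\dist(x,P)\le\frac{K\delta}{1-K\delta}\quad\text{for all }x\in\F(\sigma).
\label{eq estimate}
\end{equation}
\end{theo}

\begin{dem}
By (\ref{eq trivial}), $K\le\sup_{z\in P}\clm\F(\bs,z)\le\Lipusc\F(\bs)$, so
we may suppose $K<+\infty$. It is enough to prove (\ref{eq estimate}), because
it implies (\ref{eq def}) for any $\kappa>K$ once $\delta$ is small. Let
$x\in\F(\sigma)$ with $\rho:=\dist(x,P)>0$, and take $u$ as in (\ref{eq sep})
for $C=P$.

Let $z\in P$ be a nearest point to $x$, and write it as a convex combination,
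with positive weights, of extreme points $v_i$ of $P$. Each number
$u'(x-v_i)$ is at least $\rho$, while their weighted mean is
$u'(x-z)\le\rho$; so all of them equal $\rho$. Let $v$ be one of the $v_i$ of
largest norm. Then $\|z\|\le\|v\|$, and therefore
\begin{equation}
u'(x-v)=\rho\quad\text{and}\quad\|x\|\le\|v\|+\rho.  \label{eq vertex}
\end{equation}

For $0<s\le1$ put $x_s:=(1-s)v+sx$. Every $y\in P$ satisfies
\[
\|x_s-y\|\ge u'(x_s-y)=u'(x-y)-(1-s)\rho\ge s\rho,
\]
that is, $\dist(x_s,P)\ge s\rho$. On the other hand, the convexity of $r$,
(\ref{eq residual}) and (\ref{eq vertex}) give
\[
0<r(x_s)\le s\,r(x)\le s\delta(\|x\|+1)\le s\delta(\|v\|+1)(1+\rho).
\]
Since $x_s\to v$ as $s\downarrow0$, we deduce from (\ref{eq clm}) that
\[
K\ge\clm\F(\bs,v)\ge\frac{\rho}{\delta(1+\rho)}.
\]
This proves (\ref{eq key}), and it rearranges to $(1-K\delta)\rho\le K\delta$,
which is (\ref{eq estimate}).
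\end{dem}

The proof of (\ref{eq main}) is now complete. To express $K$ in terms of the
nominal data, and to see that it is finite, one uses the formula of
\cite[Theorems 4 and 5]{CLPT14}. For $z\in P$, let
$T(z):=\{t\in T\mid\bar a_t'z=\bar b_t\}$, and let $\mathcal{D}(z)$ consist
of the sets $D\subset T(z)$ for which some $h\in\R^n$ satisfies
\begin{equation}
\bar a_t'h=1\ \ (t\in D),\qquad\bar a_t'h<1\ \ (t\in T(z)\setminus D).
\label{eq D}
\end{equation}
Define
\[
C_D:=\conv\{\bar a_t,\ t\in D\},\qquad
\gamma(z):=\max_{D\in\mathcal{D}(z)}\dist_*(0_n,C_D)^{-1}.
\]
Observe that $\emptyset\in\mathcal{D}(z)$, and that $\gamma(z)$ is finite
because (\ref{eq D}) forces $w'h=1$ for all $w\in C_D$. In order to keep the
paper self-contained we prove the formula by linear programming duality, a
standard tool in this subject (see, e.g., \cite{BT96,CDLP19}).

\begin{prop}
\label{prop clm}\emph{(\cite{CLPT14})}
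For every $z\in P$, whether or not $P$ is bounded,
\[
\clm\F(\bs,z)=(\|z\|+1)\,\gamma(z).
\]
\end{prop}

\begin{dem}
We have to show that the upper limit in (\ref{eq clm}) equals $\gamma(z)$.
Take a nonempty $D\in\mathcal{D}(z)$, a solution $h$ of (\ref{eq D}), and
$w\in C_D$. For small $s>0$ we have $r(z+sh)=s$. For $y\in P$ we have
$w'y\le w'z$, so that $\|w\|_*\|z+sh-y\|\ge s$. Hence the upper limit is at
least $1/\|w\|_*$, and thus at least $\gamma(z)$.

For the converse, let $Q:=\{y\mid\bar a_t'(y-z)\le0,\ t\in T(z)\}$. The sets
$P$ and $Q$ coincide near $z$, so $\dist(x,P)=\dist(x,Q)$ for $x$ close to
$z$. Fix such an $x\notin P$ and take $u$ as in (\ref{eq sep}) for $C=Q$. The
function $y\mapsto u'y$ is bounded above on $Q$, so by Farkas' lemma the
first of the dual linear programs
\[
\min\Big\{\sum_{t\in T(z)}\lambda_t\ \Big|\ \sum_{t\in T(z)}\lambda_t\bar
a_t=u,\ \lambda\ge0\Big\},\qquad
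\max\{u'h\mid\bar a_t'h\le1,\ t\in T(z)\}
\]
is feasible. The second one is feasible too, so they have optimal solutions
$\lambda$ and $h$ with a common value $\mu$, which is positive since
$u\ne0_n$. The set $D:=\{t\in T(z)\mid\bar a_t'h=1\}$ belongs to
$\mathcal{D}(z)$, and complementary slackness gives $u/\mu\in C_D$. Hence
$\mu\le\gamma(z)$ and
\[
\dist(x,P)\le u'(x-z)=\sum_{t\in T(z)}\lambda_t(\bar a_t'x-\bar b_t)
\le\gamma(z)\,r(x),
\]
as required.
\end{dem}

Theorem \ref{theo main} and Proposition \ref{prop clm} together give
\cite[Corollary 1]{CCGP25}.

\begin{cor}
If $P$ is bounded, then
\[
\Lipusc\F(\bs)=\max_{v\in\extr P}\ \max_{D\in\mathcal{D}(v)}
\frac{\|v\|+1}{\dist_*(0_n,\conv\{\bar a_t,\ t\in D\})}<+\infty.
\]
\end{cor}

\subsection{Unbounded feasible set}

The remaining nominal systems are covered by the next statement, which is
\cite[Proposition 2]{CCGP25}.

\begin{prop}
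Assume that $P$ is unbounded.
\begin{itemize}
\item[(i)] If $P=\R^n$, then $\Lipusc\F(\bs)=0$.
\item[(ii)] If $n=1$ and $P$ is a half-line with endpoint $v$, then
\[
\Lipusc\F(\bs)=\frac{\|v\|+1}{\max_{t\in T(v)}\|\bar a_t\|_*}.
\]
\item[(iii)] If $n\ge2$ and $P\ne\R^n$, then $\Lipusc\F(\bs)=+\infty$.
\end{itemize}
\end{prop}

\begin{dem}
Case (i) is obvious. For the other two, note that every $z\in\bd P$ has an
index $t\in T(z)$ with $\bar a_t\ne0_n$, since otherwise all constraints
would hold near $z$. So there is $h$ with $\max_{t\in T(z)}\bar a_t'h=1$, and
$\mathcal{D}(z)$ has a nonempty member.

(ii) The proof of Theorem \ref{theo main} uses boundedness only to write the
nearest point as a convex combination of extreme points. Here the nearest
point to any $x\notin P$ is $v$ itself, so that proof gives
$\Lipusc\F(\bs)=\clm\F(\bs,v)$. All nonzero $\bar a_t$ have the same sign.
Hence the only nonempty member of $\mathcal{D}(v)$ is the set of indices
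maximizing $\|\bar a_t\|_*$ over $T(v)$, and Proposition \ref{prop clm} gives
the stated value.

(iii) Suppose that $\bd P$ lies in a closed ball. The complement of this ball
is connected, meets $P$ and misses $\bd P$, so it is contained in $P$. By
convexity $P=\R^n$, which is excluded. Thus $\bd P$ is unbounded. For each
$z\in\bd P$, (\ref{eq trivial}) and Proposition \ref{prop clm} give
$\Lipusc\F(\bs)\ge(\|z\|+1)/\max_{t\in T}\|\bar a_t\|_*$, and the claim
follows.
\end{dem}

\section{Conclusions, examples and further research}

Formula (\ref{eq main}) has been obtained from separation, Minkowski's theorem
and the convexity of the residual. The local boundedness of $\F$, which has to
be secured before the limiting arguments of \cite{CCGP25,Cam26} can start, is
here a consequence of (\ref{eq estimate}). Calmness moduli at different points
of a face never have to be compared, since the segment already ends at an
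extreme point.

Bounds of the shape $\kappa\delta/(1-\kappa\delta)$ are classical in the
perturbation theory of linear systems; see Robinson \cite{Rob73} for error
bounds for perturbed inequalities based on Hoffman's constant. In
(\ref{eq estimate}) the constant is the exact modulus. Our first example shows
that no better bound depending only on $K$ and $\delta$ is possible.

\begin{exa}
\upshape In $\R$ with the absolute value, let $\alpha>0$ and let $\bs$ be the
system $\{\alpha x\le0,\ -\alpha x\le0\}$. Then $P=\{0\}$ and
$r(x)=\alpha|x|$, so $K=1/\alpha$ by (\ref{eq clm}). The system
$\{(\alpha-\delta)x\le\delta,\ -\alpha x\le0\}$ is at distance $\delta$ from
$\bs$. For $0<\delta<\alpha$ its feasible set is $[0,K\delta/(1-K\delta)]$,
so equality is attained in (\ref{eq estimate}). For $K\delta=1$ its feasible
set is unbounded.
\end{exa}

The second example explains why the norm is taken into account when $v$ is
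selected.

\begin{exa}
\upshape In $\R^2$ with the maximum norm, let $\bs$ be the system
\[
\{-x_1\le0,\ x_1\le1,\ x_2\le0,\ -x_2\le0\}.
\]
Then $P=[0,1]\times\{0\}$ and $r=\dist(\cdot,P)$, so $\clm\F(\bs,z)=z_1+1$ on
$P$. For $0<\rho<1$, the point $x=(1,\rho)'$ solves a system at distance
$\rho/2$ from $\bs$, by the construction in Lemma \ref{lem residual}. With
$u=(0,1)'$, both extreme points satisfy $u'(x-v)=\rho$. However,
(\ref{eq key}) reads $\clm\F(\bs,v)\ge2/(1+\rho)$, which is true for
$v=(1,0)'$ and false for $v=(0,0)'$.
\end{exa}

\begin{rem}
\upshape Let $T$ be a compact metric space, and let the parameters be the
continuous functions $t\mapsto(a_t,b_t)$, with the same norm as above. The
residual is still finite, convex and continuous. The perturbation built in
Lemma \ref{lem residual} does not depend on $t$, so it is admissible. Finally,
Minkowski's theorem applies to every compact convex $P$. Hence the proofs of
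Lemma \ref{lem residual} and Theorem \ref{theo main} remain valid with
\[
K:=\sup_{v\in\extr P}\clm\F(\bs,v)\in[0,+\infty].
\]
Thus $\Lipusc\F(\bs)=K$ for every such semi-infinite system with a nonempty
bounded feasible set, and (\ref{eq estimate}) holds when $K$ is finite. No
local polyhedrality is required; compare \cite[Theorem 6]{CCP22} for
right-hand side perturbations, and \cite[Section 4.3]{Cam26} for the
topological approach to these systems.
\end{rem}

The argument exploits the fact that the least perturbation making $x$
feasible has size $r(x)/(\|x\|+1)$, a quotient of two convex functions. We
leave open whether a similar argument can locate the largest calmness modulus
of the optimal set mapping of a fully perturbed linear program.

\end{document}
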